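# Secure Broadcasting With Side-Information: Exact Limits When the Price of Secrecy Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sender who knows the states of a two-user discrete memoryless broadcast channel in advance must hide each of two messages from the other receiver. Binning pays only the larger of two rate-penalties, one for the state and one for secrecy. We prove, in two settings, that binning is exactly optimal whenever the rate lost to secrecy is below a positive threshold. In both, the link to receiver 1 has positive transition probabilities and distinguishable inputs, and the optimal codeword must depend on the state in a sense that we specify. In the first setting, the second link is positive and dominated by the first, and we find the largest confidential rate $R_1$. In the second, receiver 2 is deterministic, and we find the largest value of $R_1+\mu R_2$ for fixed $\mu>1$. The threshold is uniform on compact sets of such channels. The results cover open sets of channels on which secrecy has a positive price. For a binary-output first link of the same kind and any positive second link, we also determine when the largest $R_1$ is unaffected by secrecy.

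## I. Introduction

A transmitter often knows the interference or fading that its signal will meet. Gel'fand and Pinsker [2] showed how to use this side-information: assign many codewords to each message, and send one that suits the state.

Secrecy also calls for many codewords per message, so that an unintended receiver cannot tell the messages apart [3]. The same codewords can serve both purposes. Nagananda, Murthy and Kishore [1] studied the broadcast channel (BC) with both requirements, and their individual rate expressions subtract the larger of the two penalties. This leaves a basic question: is that the true cost, or only the cost of one coding scheme?

### A. Our contribution

The *price of secrecy* is the rate lost when confidentiality is imposed. We prove exact converses for channels on which this price is small, provided the first link is *regular*, meaning positive with distinguishable inputs.

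Theorem III.1 gives the largest confidential rate to receiver 1. It assumes a positive, dominated second link, and that noncausal knowledge of the state is strictly better than causal knowledge. Theorem III.2 gives boundary points of the two-user region, in a direction $\mu>1$, when receiver 2 is deterministic and a similar dependence condition holds. Theorem III.4 drops domination and, for a binary first output, characterizes zero price. The threshold on the price is not explicit, and we do not determine the whole region.

The obstacle is that the usual converses for the two constraints produce different auxiliary random variables. We bound the discrepancy between them *linearly* by the suboptimality of the code. It can then be absorbed with no loss.

### B. Related work

For one message, Chen and Vinck [4] gave the rate with the larger penalty, and an upper bound that is tight when one constraint is inactive. Exact results are also known for a deterministic legitimate output [5], [7], and for certain models in which the state acts as a separate source [6]–[8]. The best general single-letter lower bounds that we know are in [7], [8]. We know of no earlier converse that is tight on an open set of channels where both constraints are active.

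Without state, the BC with two confidential messages was studied in [9], and its semi-deterministic case in [10]. Without secrecy, an inner bound for the BC with state appears in [11], and Lapidoth and Wang [12] solved the semi-deterministic case. An external eavesdropper is treated in [13]. Binning is not optimal in general, since Marton's bound can be beaten even without state or secrecy [14].

Our proof borrows the sum identity of [3], the auxiliary receivers of [15], the interpolation over revealed coordinates used in area theorems [16], and the envelope viewpoint of [17]. The direct part is a routine use of [18].

Section II describes the model, Section III states and discusses the results, and Section IV concludes. The proofs are in the appendices.

## II. System Model & Preliminaries

All alphabets are finite and fixed, and logarithms are natural. The states $S^n$ are i.i.d. with a positive law $P_S$. The set of inputs may depend on the state. We write $T=(S,X)\in\mathcal T$. Receivers 1 and 2 observe $Y$ and $Z$ through memoryless links $W_1(y|t)$ and $W_2(z|t)$, with $|\mathcal Y|\ge2$. A *channel* is a triple $(P_S,W_1,W_2)$.

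The messages $M_1,M_2$ are uniform, have rates $R_1,R_2$, and are independent of each other and of $S^n$. A code comprises:

1. a stochastic encoder that maps $(M_1,M_2,S^n)$ to $X^n$;
2. two decoders, which estimate $M_1$ from $Y^n$ and $M_2$ from $Z^n$.

A rate pair is achievable if, along a sequence of codes, the error probabilities vanish and
$$I(M_1;Z^n)=o(n),\qquad I(M_2;Y^n)=o(n).\tag{1}$$
Only the marginal links matter, so we take $Y$ and $Z$ to be independent given $T$.

Let $C^s_\mu$ be the supremum of $R_1+\mu R_2$ over achievable pairs, and let $C_\mu$ be the same supremum without (1). The price of secrecy is $C_\mu-C^s_\mu$. Note that $C_0^s$ is the secrecy capacity of the wiretap channel with side-information. By [2],
$$C_0=\max_{P_{VX|S}}\;[I(V;Y)-I(V;S)].\tag{2}$$
If $Z$ is a function of $T$ and $\mu>1$, then [12, Theorem 1] gives
$$C_\mu=\max_{P_{VX|S}}\;[I(V;Y)-I(V;S,Z)+\mu H(Z|S)].\tag{3}$$

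For a law $p$ on $\mathcal T$, let $p_S$ and $p_Y$ be the induced marginals. We write $I_Y(p)$, $I_Z(p)$, $H_{Z|Y}(p)$, etc., for $I(T;Y)$, $I(T;Z)$, $H(Z|Y)$ when $T\sim p$.

A link is *positive* if all its transition probabilities are positive. We call $W_1$ *regular* if it is positive and $W_1(\cdot|s,x)\ne W_1(\cdot|s,x')$ whenever $x\ne x'$. Almost every link is regular.

For a regular link, Lemma A.3 shows that there is exactly one pair $(r,\beta)$, with $r$ a law on $\mathcal Y$ and $\beta$ a function satisfying $\sum_sP_S(s)\beta(s)=C_0$, such that
$$\Psi_0(p):=D(p_S\|P_S)+\mathbb E_p\beta(S)-D(p_Y\|r)\ge0\quad\text{for all }p.\tag{4}$$
This is the Kuhn–Tucker condition for (2). The function $\Psi_0$ has finitely many zeros $q_v$, which we call the *tight laws*.

We use two notions of domination.

- **(D1)** $I_Y-I_Z$ is concave. Equivalently, $Y$ is less noisy than $Z$ [20]. Every degraded channel qualifies.
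- **(D2)** Let $V\sim\pi$ index the tight laws, and let $T\sim q_V$. The function $\pi\mapsto I(V;Y)-I(V;Z)$ has a negative definite Hessian throughout the simplex.

Condition (D2) asks for a strict less-noisy order only on the tight laws. Among channels with $W_1$ regular and $W_2$ positive, it is an open condition (Lemma A.4).

## III. Main Result & Discussion

### A. Capacity theorems

In (5) and (6), $U$ is a time-sharing variable, and the maxima are over laws $P_SP_UP_{VX|SU}$.

**Theorem III.1.** Let $\mathfrak K$ be a compact set of channels for which $W_1$ is regular, $W_2$ is positive, and no maximizer $V$ in (2) is independent of $S$. Suppose that all of them satisfy (D1), or that all of them satisfy (D2). Then there is $\delta>0$ such that every channel in $\mathfrak K$ with $C_0-C_0^s<\delta$ has
$$C_0^s=\max\big\{I(V;Y|U)-I(V;S|U)\;:\;I(V;Z|U)\le I(V;S|U)\big\}.\tag{5}$$

The condition on maximizers says that $C_0$ exceeds the capacity with causal side-information.

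**Theorem III.2.** Fix $\mu>1$ and a map $d$ on $\mathcal T$. Let $\mathfrak K$ be a compact set of channels for which $W_1$ is regular and $Z=d(T)$. Suppose that, for each channel and each maximizer in (3), some symbol $z_0$ can be produced in every state and the event $\{Z=z_0\}$ is not independent of $S$. Then there is $\delta>0$ such that every channel in $\mathfrak K$ with $C_\mu-C_\mu^s<\delta$ has
$$\begin{aligned}C_\mu^s=\max\big\{&I(V;Y|U)-I(V;S,Z|U)+\mu H(Z|S,U)\;:\\&I(Z;V,Y|U)\le I(Z;S|U)\big\}.\end{aligned}\tag{6}$$

**Corollary III.3.** Under the hypotheses of either theorem, the price is zero if and only if some maximizer in (2), respectively (3), satisfies the constraint in (5), respectively (6), with $U$ constant. If $\mathfrak K$ is connected and contains channels of both zero and positive price, then the formula holds, with positive price, on a nonempty relatively open subset of $\mathfrak K$.

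**Theorem III.4.** Let $W_1$ be regular and $W_2$ positive. If $C_0^s=C_0$, then there are a maximizer $V$ in (2), taking values in the set of tight laws, and a variable $U$ with $U-V-T$ Markov, such that
$$I(V;Y|U)-I(V;Z|U)\ge C_0.\tag{7}$$
If $|\mathcal Y|=2$, this condition is also sufficient.

The first three statements are proved in Appendices A–C, and the last in Appendix D.

### B. Discussion

The constraints in (5) and (6) have the same meaning. The codeword must be at least as correlated with the state as with everything the other receiver sees or decodes. When the best nonsecret code narrowly fails this test, it is optimal to adjust the code until it passes. No further sub-binning for secrecy is needed.

The following examples, verified in Appendix D, show that the theorems reach channels with a positive price.

*Example 1.* Take any regular link for which noncausal side-information is strictly better than causal side-information. Let $Z$ equal $Y$ with probability $\theta$, and be uniform otherwise. Then (5) holds, with $C_0^s<C_0$, for an interval of values of $\theta$. If $Y$ is binary, the same is true on a nonempty open subset of the space of all channels with these alphabets.

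*Example 2.* The input is a pair of bits $(B,Z)$. With probability $\sigma\in(0,1)$ the state is "stuck", which forces $Z=1$. Receiver 1 sees $Y=B\oplus N$, where $N\sim\mathrm{Bern}(\alpha_Z)$ and $0<\alpha_0<\alpha_1<1/2$. For each $\mu>1$, (6) holds with $C^s_\mu<C_\mu$ for an interval of values of $\sigma$.

**Note III.5.** Where Theorem III.1 applies, $C_0^s$ also equals the maximum of
$$I(V;Y|U)-\max[I(V;Z|U),I(V;S|U)],$$
since this rate is achievable and its maximum is at least (5). This is the corner point proposed in [1]. For degraded channels covered by the theorem, the upper bound of [4] equals $C_0$ (Appendix C), so it does not detect the price at all.

**Note III.6.** The two-user region (3)–(5) of [1] is not achievable as printed. With no state and $V_1=V_2=X=Y_1=Y_2$ a uniform bit, it allows one secret bit, although the receivers see the same output. The leakage terms must also account for the codeword decoded by the other receiver. We therefore prove the direct part that we need.

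## IV. Conclusions

For a regular first link and under the stated hypotheses, binning is exactly optimal on a neighborhood of the channels where secrecy is free. This holds at the corner point when the second receiver is dominated, and in each direction $\mu>1$ when it is deterministic. Our method does not settle large prices. For a noisy, undominated second receiver it gives only Theorem III.4.

## Appendix A

Here, we prove the single-letter estimates. We treat two settings together.

- **Setting I:** $\mu=0$, $W_2$ is positive, and $A=S$.
- **Setting II:** $\mu>1$, $Z=d(T)$, and $A=(S,Z)$.

Let $\mathcal A$ be the range of $A$. The channel ranges over a compact set $\mathfrak K$ on which $W_1$ is regular. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $\mathfrak K$ and $\mu$, and never on $\lambda$, $n$ or the code.

For a law $P_{VX|S}$, let $J$ be the objective in (2) or (3). Put
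$$\Delta=I(V;S)-I(V;Z)\ \text{ in I},\qquad \Delta=I(Z;S)-I(Z;V,Y)\ \text{ in II},$$
and let $\gamma(\lambda)=\max(J+\lambda\Delta)$. By the support lemma, $|\mathcal T|+1$ values of $V$ suffice. Hence the set of pairs $(J,\Delta)$ is compact, and $\gamma$ is convex in $\lambda$ and jointly continuous in $\lambda$ and the channel. Also $\gamma(0)=C_\mu$.

Define $\Phi=I_Y-H_A$ and $\chi=I_Y-I_Z$, and set
$$\begin{aligned}
\text{I:}\quad&\Lambda=(1-\lambda)[I_Y-H(P_S)]+\lambda\chi, & g&=\chi-\Phi,\\
\text{II:}\quad&\Lambda=I_Y-H(P_S)+(\mu-1-\lambda)H_{Z|S}, & g&=-H_{Z|Y}.
\end{aligned}$$
With $\psi=\Phi+\lambda g$, we have
$$J+\lambda\Delta=\Lambda(P_T)-\mathbb E\,\psi(P_{T|V}).$$
In the lemmas, $0\le\lambda\le1/2$ in Setting I and $0\le\lambda\le(\mu-1)/2$ in Setting II.

**Lemma A.1.** There are a law $p^*$ with $p^*_S=P_S$ and a linear function $\ell$, with coefficients bounded by $K$, such that $\Psi:=\psi-\ell\ge0$, the law $p^*$ is a mixture of zeros of $\Psi$, and
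$$\Lambda(p^*)+\nabla\Lambda(p^*)(p-p^*)=\gamma(\lambda)+\ell(p)\quad\text{whenever }p_S=P_S.\tag{8}$$

*Proof.* Let $\breve\psi$ be the lower convex envelope of $\psi$. Let $p^*$ maximize $\Lambda-\breve\psi$ subject to $p_S=P_S$. The maximum is $\gamma(\lambda)$.

In Setting I, $\nabla\Lambda(p^*)$ is bounded by positivity. In Setting II, move from $p^*$ toward the law $p^\circ$ that has state marginal $P_S$ and uniform inputs. The convex function $\breve\psi$ grows at rate at most $2\max|\psi|$. Optimality therefore gives
$$-(\mu-1-\lambda)\,\mathbb E_{p^\circ}\log p^*(Z|S)\le K,$$
so the gradient is again bounded.

By first-order optimality, $p^*$ attains $m(P_S)$, where
$$m(\nu)=\min\{\breve\psi(p)-\nabla\Lambda(p^*)p:\ p_S=\nu\}.$$
The function $m$ is convex and bounded. Let $\xi$ be a linear function supporting it at $P_S$. Then $\xi(s)\le K$ and $\sum_sP_S(s)\xi(s)\ge-K$, so $\xi$ is bounded. Take $\ell(p)=\nabla\Lambda(p^*)p+\xi(p_S)$. Then $\ell\le\breve\psi\le\psi$ and $\ell(p^*)=\breve\psi(p^*)$, which give all the claims. ∎

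A *strategy* $f$ assigns to each $a\in\mathcal A$ an element of $\mathcal T$ at which $A=a$. Let $p^f$ be the law of $f(A)$ when $T\sim p$. The laws of this form make up the *face* of $f$. Put
$$e_f(p)=p\{T\ne f(A)\},\qquad e(p)=\min_fe_f(p),$$
and let $f_p$ attain the minimum. Then $e_f$ is linear, $e$ is concave, and $\|p-p^f\|_1=2e_f(p)$. Unmarked norms are Euclidean.

**Lemma A.2.** There are $\rho,\lambda_0>0$ such that the following hold for $\lambda\le\lambda_0$, with $\Omega=\{p:\ p(a)\ge\rho\text{ for all }a\in\mathcal A\}$.

(a) $\Psi\ge\rho$ outside $\Omega$.

(b) $e\le K\Psi$.

(c) If $p,p'\in\Omega$ lie on one face, then $\|p-p'\|^2\le K[\Psi(p)+\Psi(p')]$.

(d) Let $\varphi$ be one of $\Phi$, $g$, $\chi$, $H_{Z|Y}$, $H_{A,Z|Y}$. If $P,Q$ are random laws with $\mathbb E[Q|P]=P$, then
$$|\mathbb E\varphi(Q)-\mathbb E\varphi(P)|\le K\,\mathbb E[\Psi(P)+\Psi(Q)].$$

*Proof.* We use only that $\Psi\ge0$ and that $\ell$ is bounded.

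(a) Suppose $p(a)=0$. Let $p'=(1-\tau)p+\tau\delta_t$, where $A=a$ at $t$. Then $H_A(p')=(1-\tau)H_A(p)+h_2(\tau)$, with $h_2$ the binary entropy. Since $I_Y-\ell$ is Lipschitz and $\Psi(p')\ge0$,
$$\Psi(p)\ge h_2(\tau)-K\tau-2\lambda\max|g|.$$
Choosing first $\tau$ and then $\lambda_0$ small makes this at least a positive constant. Equicontinuity of the functions $\Psi$ gives (a).

On $\Omega$, both $\Psi$ and the functions listed in (d) have bounded first and second derivatives.

(b) By (a), we may assume $p\in\Omega$. Draw a strategy $F$ with independent values $F(a)\sim p(\cdot|a)$. Then $\mathbb Ep^F=p$ and $H_A(p^F)=H_A(p)$, so
$$\Psi(p)=\mathbb E\Psi(p^F)+\mathbb ED(p^F_Y\|p_Y)+\lambda[g(p)-\mathbb Eg(p^F)].$$
The vector $p^F_Y=\sum_ap(a)W_1(\cdot|F(a))$ is a sum of independent terms. Let $F'$ be an independent copy of $F$. Pinsker's inequality and regularity give
$$\begin{aligned}\mathbb ED(p^F_Y\|p_Y)&\ge\tfrac14\sum_ap(a)^2\,\mathbb E\|W_1(\cdot|F(a))-W_1(\cdot|F'(a))\|^2\\&\ge c\sum_ap(a)^2\big(1-\max_tp(t|a)\big)\ \ge\ c\rho\,e(p).\end{aligned}$$
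Comparing both laws with $p^{f_p}$ shows that $\mathbb E\|p^F-p\|_1\le4e(p)$. The term containing $g$ is thus at least $-K\lambda e(p)$. Decreasing $\lambda_0$ proves (b).

(c) Let $W$ be a stochastic matrix with entries at least $w>0$. Let $\nu$ be a positive law and let $\sum_a\zeta_a=0$. By Cauchy–Schwarz,
$$(\zeta W)_y^2=\Big(\sum_a\zeta_a(W_{ay}-w)\Big)^2\le(\nu W)_y\sum_a\frac{\zeta_a^2}{\nu_a}(W_{ay}-w).$$
Divide by $(\nu W)_y$ and sum over $y$. This shows that the second derivative in direction $\zeta$ satisfies
$$\partial_\zeta^2\,[H(\nu W)-H(\nu)]\ge w\|\zeta\|^2.\tag{9}$$
For small $\lambda_0$, therefore, $\Psi$ is uniformly strongly convex on the part of each face in $\Omega$. Its nonnegativity at $(p+p')/2$ gives (c).

(d) Let $p,p'\in\Omega$ and $f=f_p$. The Lipschitz bound gives $\Psi(p'^f)\le\Psi(p')+Ke_f(p')$, and likewise for $p$. Applying (c) to $p^f,p'^f$ and using (b),
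$$\|p-p'\|^2\le K[\Psi(p)+\Psi(p')+e_{f_p}(p')].$$
Taylor's theorem then gives
$$|\varphi(p')-\varphi(p)-1_\Omega(p)\nabla\varphi(p)(p'-p)|\le K[\Psi(p)+\Psi(p')+e_{f_p}(p')].$$
By (a), this also holds when $p$ or $p'$ is outside $\Omega$. Substitute $(P,Q)$ and take expectations. The gradient term has mean zero, and $\mathbb Ee_{f_P}(Q)=\mathbb Ee(P)\le K\mathbb E\Psi(P)$. ∎

At $\lambda=0$ the function $\Lambda$ is concave, so (8) gives $J\le C_\mu-\mathbb E\Psi(P_{T|V})$. By (a) and (b), every maximizer of $J$ satisfies
$$P(a|v)>0\ \text{ for all }a,v,\qquad T\text{ is a function of }(V,A).\tag{10}$$

**Lemma A.3.** The pair $(r,\beta)$ in (4) exists and is unique. Every tight law lies on a face, and each face contains at most one.

*Proof.* Apply Lemma A.1 in Setting I with $\lambda=0$. Take $r=p_Y^*$, so that $\nabla I_Y(p^*)(t)=D(W_1(\cdot|t)\|r)$, and put $\beta=\log P_S-\xi$. Then $\Psi=\Psi_0$, and (8) at $p^*$ gives $\sum_sP_S(s)\beta(s)=C_0$.

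Now fix a maximizer $V$ in (2). For any admissible pair $(r,\beta)$,
$$0\le\mathbb E\Psi_0(P_{T|V})=-D(P_Y\|r).$$
Hence $r=P_Y$, and each $P_{T|V=v}$ is a zero of $\Psi_0$. By (10), such a zero is interior to a face. Stationarity along that face determines $\beta$ up to a constant, which the normalization fixes. The remaining claims follow from Lemma A.2(a)–(c). ∎

**Lemma A.4.** In Setting I, suppose that (D1) holds throughout $\mathfrak K$, or that (D2) does. After decreasing $\lambda_0$, there is for each channel and each $\lambda\le\lambda_0$ a convex function $\omega$ with $0\le\omega\le K\Psi$ and
$$\chi(p)\le\chi(p^*)+\nabla\chi(p^*)(p-p^*)+K\omega(p)\quad\text{for all }p.\tag{11}$$
Moreover, (D2) is an open condition.

*Proof.* Under (D1), take $\omega=0$. Under (D2), by compactness it suffices to consider a sequence of channels converging to a channel $W^\circ$ that satisfies (D2), with $\lambda\to0$. We show that the claim eventually holds along the sequence, with a fixed constant.

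Since $\ell$ is bounded, the functions $\Psi$ have uniformly convergent subsequences. By the construction of $\ell$ and by (8), each limit has the form (4) for $W^\circ$, with the correct normalization. Lemma A.3 then shows that $\Psi\to\Psi_0^\circ$ uniformly.

For each face $f$ containing a tight law of $W^\circ$, let $\hat q_f$ minimize $\Psi$ on the part of that face in $\Omega$. These points converge to the tight laws. Let $\Pi$ be their convex hull, and put $\omega(p)=\operatorname{dist}(p,\Pi)^2$.

We first show $\omega\le K\Psi$. Outside $\Omega$ this follows from Lemma A.2(a). For $p\in\Omega$ and $f=f_p$, part (b) bounds both $\Psi(p^f)$ and $\|p-p^f\|^2$ by $K\Psi(p)$. If the face contains no tight law of $W^\circ$, then eventually $\Psi(p^f)\ge c$. Otherwise part (c) gives $\|p^f-\hat q_f\|^2\le K\Psi(p^f)$. The bound follows in both cases. In particular $p^*\in\Pi$.

By continuity, the Hessian in (D2) remains uniformly negative definite when the tight laws are replaced by the $\hat q_f$. So $\chi$ is uniformly strongly concave on $\Pi$. Let $p'$ be the projection of $p$ on $\Pi$. Expanding $\chi$ at $p'$, and using its bounded second derivatives,
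$$\begin{aligned}&\chi(p)-\chi(p^*)-\nabla\chi(p^*)(p-p^*)\\&\qquad\le-c\|p'-p^*\|^2+K\|p'-p^*\|\,\|p-p'\|+K\|p-p'\|^2.\end{aligned}$$
Completing the square proves (11).

The argument used (D2) only at $W^\circ$. With $\lambda=0$, it shows that the tight laws of nearby channels are among the $\hat q_f$. Hence (D2) is open. ∎

## Appendix B

Here, we compare the auxiliary variables of an arbitrary code. Write $M=M_1$, and let $\bar p$ be the average law of the $T_i$.

Give each coordinate $j$ an independent uniform mark $\theta_j\in[0,1]$. For a coordinate $i$ and $u\in[0,1]$, put
$$\mathcal B=\{j\ne i:\theta_j<u\},\qquad \mathcal B'=\{j\ne i:\theta_j\ge u\}.$$
Define three conditional laws of $T_i$. Each is given the marks $(\theta_j)_{j\ne i}$ and the following data:
$$\begin{aligned}
P_{i,u}&:\quad M,\ A_{\mathcal B},\ Y_{\mathcal B'};\\
Q_{i,u}&:\quad M,\ (A,Y,Z)_{\mathcal B},\ Y_{\mathcal B'};\\
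L_{i,u}&:\quad Z_{\mathcal B},\ Y_{\mathcal B'}.
\end{aligned}$$
Then $\mathbb E[Q|P]=P$ and $\mathbb E[Q|L]=L$, and $Q_{i,u}$ is a martingale in $u$. Write
$$\langle\varphi(P)\rangle=\frac1n\sum_i\int_0^1\mathbb E\varphi(P_{i,u})\,du,\qquad\varepsilon_P=\langle\Psi(P)\rangle,\qquad\varepsilon_Q=\langle\Psi(Q)\rangle.$$

Replace each $Y_i$ by another memoryless observation $O_i$, in increasing order of the marks. One replacement lowers the information about $T^n$ by $I(T_i;Y_i|\cdot)-I(T_i;O_i|\cdot)$, where the dot stands for the other current observations. Summing and averaging over the marks, for $O=A$, $(A,Y,Z)$ and $Z$, gives
$$I(T^n;Y^n|M)-H(A^n|M)=n\langle\Phi(P)\rangle,\tag{12}$$
$$I(T^n;Y^n|M)-I(T^n;A^n,Y^n,Z^n|M)=n\langle\Phi(Q)-\iota(Q)\rangle,\tag{13}$$
$$I(T^n;Y^n)-I(T^n;Z^n)=n\langle\chi(L)\rangle,\tag{14}$$
where $\iota(p)=I(T;Y,Z|A)$ under $p$.

**Lemma B.1.** After decreasing $\lambda_0$, the following hold for $\lambda\le\lambda_0$.

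(i) $\varepsilon_Q\le K\varepsilon_P$.

(ii) $H(Z^n|Y^n,M)\le n\langle H_{Z|Y}(Q)\rangle+Kn\varepsilon_P$.

(iii) In Setting I, $I(T^n;Y^n|M)-I(T^n;Z^n|M)\ge n\langle\chi(Q)\rangle-Kn\varepsilon_P$.

By (i) and Lemma A.2(d), $Q$ may be replaced by $P$ in (ii) and (iii).

*Proof.* (i) Bound $\iota(p)$ by the mean divergence of the output law at $T$ from the output law at $f_p(A)$. This divergence is bounded, because $W_1$ is positive and $Z$ either has a positive link or is determined by $A$. It vanishes when $T=f_p(A)$. Hence $\iota\le Ke$.

The left side of (13) is at most that of (12). Using the concavity of $e$ and Lemma A.2(b),
$$\langle\Phi(Q)\rangle-\langle\Phi(P)\rangle\le K\langle e(Q)\rangle\le K\langle e(P)\rangle\le K\varepsilon_P.$$
Since $\langle\ell(P)\rangle=\langle\ell(Q)\rangle$, Lemma A.2(d) for $g$ gives
$$\varepsilon_Q-\varepsilon_P\le K\varepsilon_P+K\lambda(\varepsilon_P+\varepsilon_Q).$$
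For small $\lambda_0$ this proves (i).

(ii) Put $G=(A,Z)$ and
$$h(u)=\frac1n\sum_i\mathbb EH_{G|Y}(Q_{i,u}),\qquad\eta(u)=\frac1n\sum_i\mathbb EH_{Z|Y}(Q_{i,u}).$$
Both are nonincreasing. Lemma A.2(d), applied to the pairs $(Q_{i,u},Q_{i,u+1/2})$, gives
$$\int_0^{1/2}[h(u)-h(u+\tfrac12)]\,du\le K\varepsilon_Q,\tag{15}$$
and the same bound for $\eta$.

Let $\mathcal H=\{j:\theta_j<1/2\}$ and $\mathcal C=(M,Y^n,\theta^n)$. The chain rule in the order of the marks gives
$$H(G_{\mathcal H}|\mathcal C)=n\int_0^{1/2}h,\qquad H(G^n|\mathcal C)=n\int_0^1h.$$
The sets $\mathcal H$ and $\mathcal H^c$ have the same law, so (15) says that $I(G_{\mathcal H};G_{\mathcal H^c}|\mathcal C)\le Kn\varepsilon_Q$. Therefore
$$\begin{aligned}H(Z^n|Y^n,M)&\le2H(Z_{\mathcal H^c}|\mathcal C)\\&\le2H(Z_{\mathcal H^c}|G_{\mathcal H},\mathcal C)+Kn\varepsilon_Q\ \le\ n\eta(\tfrac12)+Kn\varepsilon_Q.\end{aligned}$$
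Finally, $\eta(\frac12)\le2\int_0^{1/2}\eta\le\int_0^1\eta+K\varepsilon_Q$. Together with (i), this proves (ii).

(iii) Let $\mathcal Q$ be the data defining $Q_{i,u}$, and let $E=Z_{\mathcal B'}$. The chain rule gives
$$H(S^n|Y^n,Z^n,M)=\sum_i\int_0^1H(S_i|Y_i,Z_i,\mathcal Q,E)\,du.$$
The left side equals $H(G^n|Y^n,M)-H(Z^n|Y^n,M)$. By (ii), it is at least $n\langle H_{S|Y,Z}(Q)\rangle-Kn\varepsilon_P$. Thus
$$\sum_i\int_0^1I(E;S_i|Y_i,Z_i,\mathcal Q)\,du\le Kn\varepsilon_P.\tag{16}$$

Let $w>0$ bound the entries of $W_1$ from below. Realize $Y_i$ as a uniform symbol with probability $w$, and otherwise as the output $\tilde Y_i$ of a link whose entries are at least $w/2$. Conditioning every term on $(Z_i,\mathcal Q)$,
$$\begin{aligned}I(E;Y_i)&\le(1-w)I(E;\tilde Y_i)\\&\le(1-w)\big[I(E;Y_i)+I(E;S_i|Y_i)+I(T_i;\tilde Y_i|S_i)\big].\end{aligned}$$
As in (i), the last term is at most $K\,\mathbb Ee(Q_{i,u})$. Rearranging and using (16),
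$$\sum_i\int_0^1I(E;Y_i|Z_i,\mathcal Q)\,du\le Kn\varepsilon_P.$$
Since conditioning reduces entropy,
$$H(Y^n|Z^n,M)\ge\sum_i\int_0^1H(Y_i|Z_i,\mathcal Q,E)\,du\ge n\langle H_{Y|Z}(Q)\rangle-Kn\varepsilon_P.$$
Subtracting (ii) gives
$$H(Y^n|M)-H(Z^n|M)\ge n\langle H_Y(Q)-H_Z(Q)\rangle-Kn\varepsilon_P.$$
The noise entropies $H(Y|T)$ and $H(Z|T)$ are linear in the law of $T$, so (iii) follows. ∎

## Appendix C

Here, we prove Theorems III.1 and III.2 and Corollary III.3. Let $R^*$ be the right side of (5) or (6). It is the largest $J$, subject to $\Delta\ge0$, over the convex hull of the pairs $(J,\Delta)$.

**Step 1: the converse for small multipliers.** We show that, after decreasing $\lambda_0$,
$$C_\mu^s\le\gamma(\lambda)\qquad(0\le\lambda\le\lambda_0).\tag{17}$$
Terms of order $o(1)$ in the rates are omitted below.

In Setting I, Fano's inequality and (1) bound $nR_1$ by both $I(M;Y^n)-I(M;S^n)$ and $I(M;Y^n)-I(M;Z^n)$. By (12), (14) and Lemma B.1,
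$$R_1\le I_Y(\bar p)-H(P_S)-\langle\Phi(P)\rangle,\tag{18}$$
$$R_1\le\langle\chi(L)\rangle-\langle\chi(P)\rangle+K\varepsilon_P.\tag{19}$$
Add these with weights $1-\lambda$ and $\lambda$. Bound $I_Y$ by its tangent at $p^*$, and bound $\chi(L)$ by (11). Convexity gives $\langle\omega(L)\rangle\le\langle\omega(Q)\rangle\le K\varepsilon_P$. By (8),
$$R_1\le\gamma(\lambda)+\ell(\bar p)-\langle\psi(P)\rangle+K\lambda\varepsilon_P=\gamma(\lambda)-(1-K\lambda)\varepsilon_P.$$

In Setting II, Fano's inequality gives $nR_2\le H(Z^n|M,S^n)$. Secrecy and the decodability of both messages give $nR_2\le H(Z^n|Y^n,M)$. Using also $nR_1\le I(M;Y^n)$, (12) and Lemma B.1, we obtain
$$\begin{aligned}R_1+R_2&\le I_Y(\bar p)-H(P_S)-\langle\Phi(P)\rangle,\\R_2&\le H_{Z|S}(\bar p),\\R_2&\le\langle H_{Z|Y}(P)\rangle+K\varepsilon_P.\end{aligned}$$
Add these with weights $1$, $\mu-1-\lambda$ and $\lambda$. Since $\Lambda$ is concave, (8) gives
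$$R_1+\mu R_2\le\gamma(\lambda)-(1-K\lambda)\varepsilon_P.$$

In both settings $\varepsilon_P\ge0$, so (17) holds once $K\lambda_0\le1$.

**Step 2: achievability.** Let $Z'$ be constant in Setting I and equal to $Z$ in Setting II. We show that the rates
$$\begin{aligned}R_1&<I(V;Y|U)-\max[I(V;A|U),I(V;Z|U)],\\R_2&<\min[H(Z'|S,U),H(Z'|V,Y,U)]\end{aligned}$$
are achievable. A message whose bound is not positive is omitted. If this happens for $M_1$, take $V$ constant, which does not lower the bound on $R_2$.

We use the following fact [18, Theorem 1]. For i.i.d. pairs $(B_i,O_i)$, a random bin index of $B^n$ with rate below $H(B|O)$ is asymptotically uniform and independent of $O^n$, in expected total variation.

Draw all variables i.i.d. Assign random bin indices $M_1$ and $M'$ to $V^n$, with rates $R_1$ and slightly more than $H(V|Y,U)$. Assign an index $M_2$ of rate $R_2$ to $Z'^n$. By the Slepian–Wolf theorem, $V^n$ can be decoded from $(Y^n,U^n,M')$. By the fact above, asymptotically:

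- $(M_1,M')$ is uniform and independent of $(A^n,U^n)$, and also of $(Z^n,U^n)$;
- $M_2$ is uniform and independent of $(S^n,U^n)$, and also of $(V^n,Y^n,U^n)$.

Now choose $(M_1,M_2,M')$ uniformly and independently of $(S^n,U^n)$. Let the encoder draw $X^n$ from its conditional law given these five variables. The joint law changes by $o(1)$ in total variation. Fix binnings and values of $(M',U^n)$ for which the error probability and both secrecy distances vanish. Continuity of entropy gives (1). Hence $C_\mu^s\ge R^*$.

**Step 3: $\gamma$ is not constant on $[0,\lambda_0]$.** Suppose it were. A maximizer at $\lambda_0/2$ would then have $\Delta=0$, and would maximize both $J$ and $J+\lambda_0\Delta$. So $\Delta$ would be stationary along every smooth two-sided curve through it. We construct a curve along which it is not, using the concavity observed in [2].

In Setting I, put $(B,O)=(V,Z)$ and $P^0_{SB}=P_SP_V$. In Setting II, put $(B,O)=(Z,(V,Y))$ and $P^0_{SB}=P_S\delta_{z_0}$. Keep the conditional law of all other variables given $(S,B)$, and use
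$$P^\tau_{SB}=(1-\tau)P^0_{SB}+\tau P_{SB}.$$
By (10), this curve extends beyond $\tau=1$, both $J$ and $\Delta$ are smooth near $\tau=1$, and the link from $(S,B)$ to $O$ is positive. Along the curve,
$$-\Delta=H(O)-H(S)+\sum_bP^\tau(b)\,[H(S|B=b)-H(O|B=b)].$$
By (9), each summand is the perspective of a strictly concave function. It is therefore concave in $\tau$, and strictly so if $P^\tau_{S|B=b}$ varies with $\tau$. The dependence hypothesis of the theorem provides such a $b$.

Thus $-\Delta$ is strictly concave, nonnegative at $\tau=0$, and zero at $\tau=1$. Its derivative at $\tau=1$ is negative, a contradiction.

**Step 4: conclusion.** Let $\mathfrak O$ be the relatively open subset of $\mathfrak K$ on which $\gamma(\lambda_0)>\gamma(0)$. On $\mathfrak O$, convexity and the minimax theorem give
$$R^*\le C_\mu^s\le\min_{0\le\lambda\le\lambda_0}\gamma(\lambda)=\inf_{\lambda\ge0}\gamma(\lambda)=R^*.$$
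On the compact set $\mathfrak K\setminus\mathfrak O$, convexity and Step 3 show that $\gamma(0)-\min_{[0,\lambda_0]}\gamma$ is positive. Being continuous, it is at least some $\delta>0$. By (17), the price there is at least $\delta$. This proves both theorems.

The zero-price set lies in $\mathfrak O$, and $R^*=C_\mu$ exactly when some maximizer of $J$ has $\Delta\ge0$. This is the criterion in Corollary III.3, and it shows that the zero-price set is closed. If that set is a nonempty proper subset of a connected $\mathfrak K$, it cannot equal the open set $\mathfrak O$. The corollary follows.

Finally, the upper bound of [4] is $\min[\gamma(0),\gamma(1)]$. On $\mathfrak O$, convexity gives $\gamma(1)>\gamma(0)=C_0$, as claimed in Note III.5. ∎

## Appendix D

Here, we prove Theorem III.4 and verify the examples.

*Proof of Theorem III.4.* Take $\lambda=0$ and secure codes with $R_1\to C_0$. By (18) and (8), $\varepsilon_P\to0$, and hence $\varepsilon_Q\to0$. Choose $(i,u)$ uniformly, and pass to a subsequence along which $(L,Q)$ converges in law. In the limit, $Q$ is a tight law and $\mathbb E[Q|L]=L$.

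Let $V$ index $Q$, draw $T\sim q_V$, and put $U=L$. By (18) and Lemma A.2(d), $V$ attains $C_0$. Similarly, (19) gives
$$I(V;Y|U)-I(V;Z|U)=\mathbb E\chi(L)-\mathbb E\chi(Q)\ge C_0.$$
The support lemma makes $U$ finite.

Now let $Y$ be binary, and let $q$ be a tight law. If $q_Y(1)\ge r(1)$, its strategy must maximize $W_1(1|s,x)$ in every state. Otherwise, changing the strategy would make (4) negative. If $q_Y(1)<r(1)$, the strategy must minimize it. So there are at most two tight laws.

By [19, Theorem 2], if the output is binary and a binary $V$ with a deterministic input map attains (2), then $P_{S|V}$ is a degraded version of $P_{Y|V}$. Hence $I(U;Y)\ge I(U;S)$. Under this inequality, [7, Theorem 1] shows that
$$\min\,[\,I(V;Y|U)-I(V;Z|U),\ I(U,V;Y)-I(U,V;S)\,]$$
is a securely achievable rate. By (7), it equals $C_0$. ∎

*Example 1.* The family $0\le\theta\le1$ is compact and connected, and satisfies (D1). The price is $0$ at $\theta=0$ and $C_0>0$ at $\theta=1$, so Corollary III.3 applies.

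If $Y$ is binary, there are exactly two tight laws, and their output laws differ because $C_0>0$. By (9), applied to the link from $Y$ to $Z$, (D2) holds for $\theta<1$. All the hypotheses of Theorem III.1 are then open conditions. Apply the corollary to a small closed ball centered at the channel with the largest $\theta$ of zero price.

Such binary links exist. A noiseless memory whose cells are stuck at 0 or at 1, each with probability $\sigma/2$, has noncausal capacity $(1-\sigma)\log2$ and causal capacity $\log2-h_2(\sigma/2)$. The first is larger for $0<\sigma<1$, and remains so when a little read noise is added.

*Example 2.* By (10), the dependence hypothesis holds with $z_0=1$. For every $V$,
$$H(Y|V)\ge H(N|V)\ge H(N)-I(V;S,Z).$$
So $I(V;Y)-I(V;S,Z)\le\log2-H(N)$, with equality when $V=B$ is uniform and independent of $(S,Z)$. For this choice,
$$I(Z;V,Y)\le P_Z(0)\,D\big(\mathrm{Bern}(\alpha_0)\|\mathrm{Bern}(\alpha_1)\big),\qquad I(Z;S)\ge P_Z(0)\log\frac1{1-\sigma}.$$
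The price is therefore zero for $\sigma$ near 1.

Suppose it were zero along a sequence $\sigma\to0$. A limit of maximizers would give a maximizer for the stateless channel with $I(Z;V,Y)=0$. But by (10), given $V$, both values of $Z$ occur and each determines the input. Their output laws differ, a contradiction. So the price is positive for small $\sigma$, and Corollary III.3 applies to a compact interval of values of $\sigma$.
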